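\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\txi}{\tilde{\bm{\xi}}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\SN}{\mathcal{S}^N}

\title{A Short Proof of the Finite Sample Guarantee for\\ Bayesian Distributionally Robust Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust chance constraints are hard to impose directly. For constraints that are concave in the uncertain parameter, Chen, Ma and Ji showed that they can be enforced by a robust constraint whose uncertainty set is built from a Bayesian credible set. We give a short proof of this finite sample guarantee from first principles. The scenarios that violate a robust feasible decision form an open convex set. For each parameter value, a single half-space contains all of them, and its probability is controlled by the definition of the Value at Risk. The half-space is found by one norm minimization. No separation or duality theorem is quoted, no approximation by level sets is made, and the uncertainty set need not be closed or bounded. The proof also covers the non-convex sets that the construction can produce.
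\end{abstract}

\section{Introduction}\label{sec:intro}

Robust optimization (RO) protects a decision $\bx\in\R^k$ against an uncertain parameter $\bxi\in\R^d$ by requiring
\begin{equation}\label{eq:ro}
g(\bxi,\bx)\le 0,\qquad\forall\bxi\in\Xi,
\end{equation}
where $\Xi$ is an uncertainty set. When the parameter is a random vector $\txi$, one wants $\Xi$ to be small, yet large enough to make a violation unlikely. If the distribution of $\txi$ is the member $\PP_{\bth^c}$ of a parametric family, the target is the chance constraint
\begin{equation}\label{eq:cc}
\PP_{\bth^c}\big(g(\txi,\bx)\le0\big)\ge1-\epsilon .
\end{equation}
Since $\bth^c$ is unknown, Chen, Ma and Ji \cite{CMJ} compute from the data a credible set $\Theta_N$ of level $1-\alpha$, and work with the Bayesian distributionally robust chance constraint (BDRCC)
\begin{equation}\label{eq:bdrcc}
\inf_{\bth\in\Theta_N}\PP_{\bth}\big(g(\txi,\bx)\le0\big)\ge1-\epsilon .
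\end{equation}

Their main result says when \eqref{eq:ro} implies \eqref{eq:bdrcc} for $g$ concave in $\bxi$, and it comes in two stages. Theorem~1 of \cite{CMJ} gives the implication for every non-empty, compact and convex $\Xi$ whose support function dominates the worst-case Value at Risk (VaR). Theorem~3 of \cite{CMJ} starts from vectors $\bm B(\bth,\epsilon)$ with
\begin{equation}\label{eq:linear}
\VaR_\epsilon^{\PP_{\bth}}(\bv^T\txi)\le\bv^T\bm B(\bth,\epsilon),\qquad\forall\bv\in\R^d,
\end{equation}
and asserts that the data-driven set $\Xi=\{\bm B(\bth,\epsilon):\bth\in\Theta_N\}$ implies \eqref{eq:bdrcc}, and hence implies \eqref{eq:cc} with posterior probability at least $1-\alpha$.

The proof in \cite{CMJ} follows that of Bertsimas, Gupta and Kallus \cite[Theorem~1]{BGK}, who treated one fixed distribution. For every $t>0$ it applies the strict separation theorem to $\Xi$ and the level set $\{g\ge t\}$, which is where compactness enters. It then bounds the probability of each level set and lets $t\to0$. To reach the data-driven set, it takes the supremum of \eqref{eq:linear} over $\bth$ and recovers a closed convex set from the resulting support function. Another route is Fenchel duality, with which Ben-Tal, den Hertog and Vial \cite{BHV} reformulate \eqref{eq:ro}. Their reformulation supplies an affine majorant of $g$, and thus a half-space containing all violations, at the price of a strong duality theorem. Bertsimas, den Hertog and Pauphilet \cite{BHP} obtain probabilistic guarantees for compact convex sets along these lines. Meanwhile, \eqref{eq:linear} says that $\bm B(\bth,\epsilon)$ has half-space depth at least $1-\epsilon$. The guarantee for a single such point is therefore of the same kind as the Jensen inequalities for deep points in \cite{BM,GK,Merkle}.

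In this paper we prove both stages at once, by changing which sets are separated. On one side we use the whole violation set $\{g>0\}$ instead of its level sets. This set is open, so strictness comes for free, and both the limit and the compactness assumption disappear. On the other side we use only the part of $\Xi$ that belongs to the parameter $\bth$ under consideration. No worst-case support function is then formed, and no set has to be recovered from one.

What remains is a single instance of the classical fact that an open convex set can be separated from a disjoint convex set \cite[Section~11]{Rock}. We prove it in a few lines, so that no work is left to a citation. The device, taking a shortest vector, is also classical and is related to the fact that a convex cone meets its dual \cite{Gaddum}; we claim no novelty for it. Our contribution is the shorter route to the guarantee. The large sample convergence results of \cite{CMJ} are separate statements and are not considered here.

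Our notation follows \cite{CMJ}. Vectors are bold, a tilde marks a random vector, $\bm e_i$ is the $i$-th unit vector and $\|\cdot\|$ is the Euclidean norm. The sample is $\SN$, and $\PP_{\SN}$ is the posterior distribution of the parameter. Throughout, $0<\epsilon<1$ and $0\le\alpha<1$.

Section~\ref{sec:pre} states the assumptions and constructs the half-space. Section~\ref{sec:main} proves the guarantee. Section~\ref{sec:special} specializes it to discrete and continuous distributions, and Section~\ref{sec:con} concludes.

\section{Prerequisites}\label{sec:pre}

We work under the two assumptions of \cite{CMJ} and add no others.

\begin{assumption}\label{ass:param}
The random vector $\txi$ has distribution $\PP_{\bth^c}$ for some $\bth^c\in\Theta$, where $\{\PP_{\bth}:\bth\in\Theta\subseteq\R^n\}$ is a given family of distributions on $\R^d$.
\end{assumption}

\begin{assumption}\label{ass:concave}
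For each $\bx$, the map $g(\cdot,\bx):\R^d\to\R$ is concave.
\end{assumption}

Under Assumption~\ref{ass:concave} the violation set
\[
\cV=\{\bxi\in\R^d:g(\bxi,\bx)>0\}
\]
is convex. It is also open. Indeed, if $\bxi\in\cV$, then $g(\bxi\pm r\bm e_i,\bx)\ge(1-r)g(\bxi,\bx)+r\,g(\bxi\pm\bm e_i,\bx)>0$ for small $r>0$, and the convex hull of the $2d$ points $\bxi\pm r\bm e_i$ is a neighborhood of $\bxi$.

\subsection{A Half-space Containing All Violations}

The support function of a set $\cB$ and the VaR are
\[
\delta^*(\bv|\cB)=\sup_{\bm b\in\cB}\bv^T\bm b,\qquad
\VaR_\epsilon^{\PP}(\bv^T\txi)=\inf\{t:\PP(\bv^T\txi\le t)\ge1-\epsilon\}.
\]
Distribution functions are right-continuous, so the infimum is attained. Thus
\begin{equation}\label{eq:var}
\VaR_\epsilon^{\PP}(\bv^T\txi)\le t\quad\Longleftrightarrow\quad\PP(\bv^T\txi>t)\le\epsilon .
\end{equation}

The next lemma holds all the geometry that we need. We form the cone of directions leading from $\cB$ to $\cV$ and push a unit ball inside it as near to the apex as it will go. The center of that ball is the normal of the half-space.

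\begin{lemma}\label{lem:half}
Let Assumption~\ref{ass:concave} hold, and let $g(\cdot,\bx)\le0$ on a non-empty convex set $\cB\subseteq\R^d$. Then there is a vector $\bv$ such that
\begin{equation}\label{eq:half}
\bv^T\bxi>\delta^*(\bv|\cB),\qquad\forall\bxi\in\cV .
\end{equation}
\end{lemma}

\begin{proof}
If $\cV$ is empty, take $\bv=\bm0$. Otherwise consider the non-empty cone
\[
\cD=\{t(\bxi-\bm b):t>0,\ \bxi\in\cV,\ \bm b\in\cB\}.
\]
It is open because $\cV$ is open, it omits $\bm0$ because $\cV\cap\cB=\emptyset$, and $\cD+\cD\subseteq\cD$ because $\cV-\cB$ is convex.

By scaling, $\cD$ contains open balls of radius one. Their centers are the points at distance at least one from the complement of $\cD$, and so form a closed set. Let $\bv$ be a center of least norm; as $\bv\in\cD$, we have $\bv\ne\bm0$. For $\bw\in\cD$ and $t>0$, the point $\bv+t\bw$ is again a center, since $\cD+\cD\subseteq\cD$. Hence $\|\bv+t\bw\|\ge\|\bv\|$ for all $t>0$, which forces $\bv^T\bw\ge0$.

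Taking $\bw=\bxi-\bm b$ gives $\bv^T\bxi\ge\delta^*(\bv|\cB)$ for all $\bxi\in\cV$. The inequality is strict, because it also holds at the point $\bxi-s\bv\in\cV$ for small $s>0$.
\end{proof}

\subsection{Credible Sets for Parametric Distributions}

Given the sample, $\bth^c$ is regarded as distributed according to $\PP_{\SN}$. A \emph{credible set} of level $1-\alpha$ is a measurable set $\Theta_N=\Theta(\SN,\alpha)\subseteq\Theta$ with
\begin{equation}\label{eq:cred}
\PP_{\SN}(\bth^c\in\Theta_N)\ge1-\alpha .
\end{equation}
As in the proof of \cite[Theorem~3]{CMJ}, this is the only statistical property that is used. A set obtained from a normal approximation of the posterior need not satisfy \eqref{eq:cred}. For such a set, the result below holds with its actual posterior mass in place of $1-\alpha$.

\section{Guarantee for the data-driven uncertainty set}\label{sec:main}

To state the two stages as one theorem, we let each parameter contribute a convex set $\cB(\bth,\epsilon)$, which may be a single point.

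\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:param} and~\ref{ass:concave} hold, and let $\Theta_N\subseteq\Theta$ and $\Xi\subseteq\R^d$. Suppose that for each $\bth\in\Theta_N$, the set $\Xi$ contains a non-empty convex set $\cB(\bth,\epsilon)$ with
\begin{equation}\label{eq:dom}
\VaR_\epsilon^{\PP_{\bth}}(\bv^T\txi)\le\delta^*\big(\bv|\cB(\bth,\epsilon)\big),\qquad\forall\bv\in\R^d .
\end{equation}
Then every $\bx$ satisfying \eqref{eq:ro} satisfies the BDRCC \eqref{eq:bdrcc}. If $\Theta_N$ is a credible set of level $1-\alpha$, then with $\PP_{\SN}$-probability at least $1-\alpha$ the chance constraint \eqref{eq:cc} holds simultaneously for all such $\epsilon$, $g$, $\Xi$ and $\bx$.
\end{theorem}

\begin{proof}
Fix $\bth\in\Theta_N$, and take $\bv$ from Lemma~\ref{lem:half} with $\cB=\cB(\bth,\epsilon)$. By \eqref{eq:half}, and then by \eqref{eq:dom} and \eqref{eq:var},
\[
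\PP_{\bth}\big(g(\txi,\bx)>0\big)\le\PP_{\bth}\big(\bv^T\txi>\delta^*(\bv|\cB)\big)\le\epsilon .
\]
This proves \eqref{eq:bdrcc}. Consequently \eqref{eq:cc} holds on the event $\{\bth^c\in\Theta_N\}$, which does not involve $\epsilon$, $g$, $\Xi$ or $\bx$, and which has probability at least $1-\alpha$ by \eqref{eq:cred}.
\end{proof}

The statements of \cite{CMJ} are the following cases.

\begin{itemize}
\item The choice $\cB(\bth,\epsilon)=\Xi$ gives \cite[Theorem~1]{CMJ}, without the compactness assumption. For a one-point $\Theta_N$ it gives \cite[Theorem~1(a)]{BGK}.

\item The choice $\cB(\bth,\epsilon)=\{\bm B(\bth,\epsilon)\}$ turns \eqref{eq:dom} into \eqref{eq:linear}, and gives \cite[Theorem~3]{CMJ} for $\Xi=\{\bm B(\bth,\epsilon):\bth\in\Theta_N\}$. Algorithm~1 of \cite{CMJ} outputs instead a closed convex set with support function $\sup_{\bth\in\Theta_N}\bv^T\bm B(\bth,\epsilon)$. That set is covered by the first choice.
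\end{itemize}

Joint constraints need nothing further. Suppose that $g_1,\dots,g_J$ are protected at positive levels $\epsilon_1,\dots,\epsilon_J$ with sum $\bar\epsilon<1$. The union bound gives $\PP_{\bth}(\max_jg_j(\txi,\bx)>0)\le\bar\epsilon$ for all $\bth\in\Theta_N$. The event $\{\bth^c\in\Theta_N\}$ is the same for all levels, so they may be chosen after seeing the sample, as in \cite[Theorem~5]{CMJ}.

\begin{remark}
Treating one $\bth$ at a time also settles a case that the route through support functions leaves out. That route requires the constraint on the closed convex hull of $\{\bm B(\bth,\epsilon):\bth\in\Theta_N\}$, which can be a strictly stronger requirement. For example, let $\PP_\theta$ be the point mass at $\bm B(\theta,\epsilon)=(\theta,\theta^2)$ for $\theta\in\Theta_N=[-1,1]$, and let $g=\xi_2-\xi_1^2$. Then $g$ vanishes at every $\bm B(\theta,\epsilon)$, but equals one at the point $(0,1)$ of the hull. Theorem~\ref{thm:main} applies to the parabolic arc itself.
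\end{remark}

\begin{remark}
Some geometric step such as Lemma~\ref{lem:half} is unavoidable, because the guarantee implies a separation theorem. Let $\bm a$ lie at distance $\rho>0$ from a non-empty, compact and convex set $\Xi$. Take the point mass at $\bm a$ and $g=\rho-\|\bxi-\bm a\|$. Then \eqref{eq:ro} holds while the chance constraint fails. So the hypothesis on the VaR must fail, that is, $\bv^T\bm a>\delta^*(\bv|\Xi)$ for some $\bv$.
\end{remark}

\section{BDRCC approximation with particular distributions}\label{sec:special}

The proof of the guarantee is complete. We now indicate how it applies in the two settings studied in \cite{CMJ}.

\subsection{Discrete Distributions}

Suppose that $\txi$ takes the values $\bm r_1,\dots,\bm r_n$ with probabilities $\bth\in\Delta_n$, where $\Delta_n$ is the probability simplex. The uncertainty set of \cite[Section~4]{CMJ} is the union over $\bth\in\Theta_N$ of the convex sets
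\[
\cB(\bth,\epsilon)=\Big\{\sum_{j=1}^nq_j\bm r_j:\ \bm q\in\Delta_n,\ \bm q\le\bth/\epsilon\Big\}.
\]
To check \eqref{eq:dom}, let $t=\VaR_\epsilon^{\PP_{\bth}}(\bv^T\txi)$. The event $\{\bv^T\txi\ge t\}$ has probability at least $\epsilon$. The conditional distribution $\bm q$ of $\txi$ given this event therefore satisfies $\bm q\le\bth/\epsilon$ and $\bv^T\sum_jq_j\bm r_j\ge t$. Hence Theorem~\ref{thm:main} applies.

\subsection{Continuous Distributions}

If $\PP_{\bth}$ has a density and $\epsilon<1/2$, the linear bound \eqref{eq:linear} cannot hold in every direction. Indeed, using it for $\bv\ne\bm0$ and for $-\bv$ would give $1=\PP_{\bth}(\bv^T\txi\ne\bv^T\bm B(\bth,\epsilon))\le2\epsilon$. The componentwise bounds of \cite[Section~5]{CMJ} should therefore be read with $\bv\ge\bm0$. Since our proof uses just one direction for each $\bth$, it is easy to see when such bounds suffice.

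\begin{theorem}\label{thm:mono}
For constraint functions that are also non-decreasing in each component of $\bxi$, Theorem~\ref{thm:main} remains true when \eqref{eq:dom} is assumed only for $\bv\ge\bm0$.
\end{theorem}

\begin{proof}
It is enough to show that the vector of Lemma~\ref{lem:half} is non-negative. It is $\bm0$ if $\cV$ is empty. Otherwise take $\bxi\in\cV$. By monotonicity $\bxi+t\bm e_i\in\cV$ for all $t\ge0$, so \eqref{eq:half} gives $\bv^T\bxi+tv_i>\delta^*(\bv|\cB)>-\infty$ for all $t\ge0$. Hence $v_i\ge0$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have derived the finite sample guarantee of Chen, Ma and Ji from one half-space and the definition of the VaR. Apart from the definitions, the proof uses only the right-continuity of distribution functions and the existence of a point of least norm in a non-empty closed subset of $\R^d$. It covers the support function criterion and the data-driven construction together, with no compactness assumption and no passage to a convex hull.

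Concavity entered only to make the violation set open and convex. The same proof therefore applies to every constraint function that is lower semicontinuous and quasi-concave in the uncertain parameter.

\end{document}
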